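# A Polynomial Gap between Deterministic and Randomized Evaluation Complexity for the Split Common Fixed Point Problem in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many operator evaluations are needed to solve a split common fixed point problem with $m$ demicontractive operators and unknown in $\mathbb R^d$, all other computation being free. If the solution set contains a ball of radius $\varepsilon$ inside the unit ball, the center of gravity method with cyclic control finds a solution with $O(md\ln(1/\varepsilon))$ evaluations. We prove that for $2\le m\le d$, large $d$ and $\varepsilon\le d^{-33}$, no deterministic algorithm improves this by more than a factor $O(\ln^2d)$, even for metric projections. We then construct a randomized algorithm that uses $(d^{3/2}+md^{3/4})\ln(1/\varepsilon)$ evaluations, up to a factor polylogarithmic in $m$, $d$ and $\ln(1/\varepsilon)$. For $m=d$, the exponent of $d$ thus drops from $2$ to $7/4$. For projections, these bounds also hold for $\varepsilon$-approximate solutions with no interior assumption. For general Lipschitz demicontractive operators without that assumption, and $\varepsilon\le d^{-33}$, order $md\ln(1/\varepsilon)$ evaluations are necessary even with randomization.

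**Keywords:** split common fixed point problem, demicontractive operator, cyclic algorithm, oracle complexity, Steiner point.

## 1 Introduction

Let $H_1=\mathbb R^d$, $d\ge2$, with closed unit ball $B$. Let $H_2$ be a real Hilbert space and $A:H_1\to H_2$ a linear operator. The split common fixed point problem (SCFP) is:

$$\text{Find } x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i)\ \text{ such that }\ Ax\in\bigcap_{j=1}^r\operatorname{Fix}(T_j),\tag{1.1}$$

where $p,r\ge1$, the $U_i$ act on $H_1$ and the $T_j$ act on $H_2$. We put $m=p+r$ and denote the solution set by $\Omega$. When the operators are metric projections and $A=I$, this is the convex feasibility problem.

Problem (1.1) grew out of the split feasibility problem of Censor and Elfving [6] and the CQ algorithm of Byrne [4]. Censor and Segal [7] formulated it for directed operators, and Moudafi [16] solved the case of two demicontractive operators. Tang, Peng and Liu [20] passed from two demicontractive operators to $m$ by visiting them cyclically.

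A cycle costs $m$ evaluations. We ask whether this factor is a defect of cyclic control or is inherent in the problem. We consider two tasks, both for $\beta$-demicontractive operators and $0<\varepsilon\le1/3$.

**(P1)** Given that $\Omega\cap B$ contains a ball of radius $\varepsilon$, find a point of $\Omega$.

**(P2)** Given that $\Omega\cap B\neq\emptyset$ and $\|A\|\le1$, find $x$ with $\|x-U_ix\|\le\varepsilon$ and $\|Ax-T_jAx\|\le\varepsilon$ for all $i,j$.

An algorithm knows $A$ and may evaluate any one operator at any point, as a function of all previous answers. Only evaluations are counted.

Let $K_1,\dots,K_m$ be the sets $\operatorname{Fix}(U_i)$ and $A^{-1}(\operatorname{Fix}(T_j))$. One evaluation provides a *test* of $K_i$ at a point $x$ (Lemma 1). The test accepts if $x\in K_i$. Otherwise it returns a *cut*, that is, a nonconstant affine function $\ell$ with $\ell(x)\le0$ and $\ell\ge0$ on $K_i$. Combining cyclic control with the method of Levin [15] and Newman [18] gives the following.

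**Algorithm 1.** Start with $P=B$. Test $K_1,\dots,K_m$ cyclically at the center of gravity of $P$. After each cut $\ell$, replace $P$ by $P\cap\{\ell\ge0\}$. Stop after $m$ consecutive acceptances.

**Theorem 1.** [13, 15, 18] *Algorithm 1 solves (P1) with at most $m(1+3d\ln(1/\varepsilon))$ evaluations.*

For a single separation oracle, the order $d\ln(1/\varepsilon)$ is optimal [17]. Less is known about the factor $m$. Clarkson's sampling method [8] is effective when $m$ is much larger than $d$, but its bound allows order $d$ passes through all constraints. Dong et al. [9] reduce the count for sums of convex functions that each depend on few variables. Woodworth and Srebro [21] separated deterministic from randomized methods for finite sums, and Carmon et al. [5] and Asi et al. [1] obtained nearly optimal bounds for finite maxima. The bounds in [1, 5, 21] are dimension-free, and for general convex functions they grow as powers of $1/\varepsilon$. The deterministic lower bound in [21] needs a dimension at least as large as the number of evaluations. It therefore cannot yield a bound of order $md$.

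We prove three results.

(i) For $2\le m\le d$, large $d$ and $\varepsilon\le d^{-33}$, Algorithm 1 is optimal among deterministic algorithms up to a factor $O(\ln^2d)$. The lower bound holds for metric projections, and for both (P1) and (P2) (Theorem 2).

(ii) A randomized algorithm solves (P1), and (P2) for projections, with $(d^{3/2}+md^{3/4})\ln(1/\varepsilon)$ evaluations up to a polylogarithmic factor (Theorem 3). With (i), this gives a polynomial gap between deterministic and randomized algorithms.

(iii) For (P2) with general Lipschitz demicontractive operators and $\varepsilon\le d^{-33}$, there is no such gap. For fixed $\beta$, the order $md\ln(1/\varepsilon)$ is optimal for all $m\geq2$, even with randomization (Theorem 4).

We now describe the algorithm in (ii). Its parameters $\eta,\sigma,\tau,\Lambda,\Gamma,b,q,S$ are given in (3.6) and (3.7). It keeps a compact convex set $P$ and an invertible matrix $M$, initially $B$ and $I$. They determine an ellipsoid and a center,

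$$E=\{u:\|Mu\|\le1\},\qquad v=M^{-1}\operatorname{st}(MP),$$

where $\operatorname{st}$ is the Steiner point (Definition 2). After multiplication by a positive number, a cut has the form

$$\ell(x)=\langle a,M(x-v)\rangle-\delta,\qquad\|a\|=1.\tag{1.2}$$

We call $\delta=-\ell(v)$ its *depth*. To *apply* the cut is to make the replacements

$$P\leftarrow P\cap\{\ell\ge0\},\qquad M\leftarrow(I+\eta aa^{\mathsf T})M.\tag{1.3}$$

A *screening* of $K_i$ consists of tests at $v+M^{-1}\xi_1,\dots,v+M^{-1}\xi_b$, where the $\xi_l$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. It *passes* if all these tests accept.

**Algorithm 2.** *Step 0.* For $i=1,\dots,m$, screen $K_i$ repeatedly with fresh vectors, applying one returned cut after each failure. When it passes, put $x_i=v$ and $\rho_i=\sigma$.

Then repeat the following round until $S$ moves have been made, and output $x_1$.

*Step 1.* Draw vectors $\xi_1,\dots,\xi_b$ for all screenings of this round, and put $\omega_i=(\sigma/\rho_i)^q$. The *loss* $\lambda_i$ is $0$ if $K_i$ passes its screening. Otherwise it is the least $\lambda\in\{1,2,4,\dots,\Lambda\}$ with $x_i+(v-x_i)/\lambda\in K_i$, or $2\Lambda$ if there is none. To *probe* $i$ is to compute $\lambda_i$, which is done only when requested below. If $\lambda_i=1$, the cut of the probe is taken from the screening. If $\lambda_i\ge2$, it is taken from the rejected point $x_i+2(v-x_i)/\lambda_i$.

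*Step 2.* For $n=1,\dots,\Gamma\Lambda$, independently draw an index with probability proportional to $\omega_i$ and probe it. If its loss is at least $n/\Gamma$, apply its cut and end the round.

*Step 3.* Probe all indices. If some loss is $2\Lambda$, apply the cut of one such probe. Otherwise *move*: for all $i$, put

$$x_i\leftarrow(1-\tau)x_i+\tau v,\qquad
\rho_i\leftarrow\begin{cases}(1-\tau)\rho_i+\tau\sigma,&\lambda_i=0,\\(1-\tau\lambda_i)\rho_i,&\lambda_i>0.\end{cases}$$

*Remark 1.* Several ingredients come from earlier work. Resisting oracles go back to [17], and placing the next link of a chain in operators not queried during a round is the idea of [21]. Lemma 4 uses a regularized form of the scaling argument of Barthe [2] and Forster [10]. The matrix update in (1.3) is Shor's space dilation [19]. Steiner points and the mean width were used for nested convex bodies in [3], and related centers were used for cutting planes in [11]. Sampling by weights between full passes appears in [1, 5, 8].

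## 2 Preliminaries

We write $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** [7, 14] Let $T$ be an operator on a Hilbert space with $\operatorname{Fix}(T)\ne\emptyset$. It is *$\beta$-demicontractive*, where $0\le\beta<1$, if

$$\|Tx-z\|^2\le\|x-z\|^2+\beta\|x-Tx\|^2$$

for all $x$ and all $z\in\operatorname{Fix}(T)$. It is *directed* if $\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2$ for all such $x,z$.

Metric projections are directed, and directed operators are $0$-demicontractive.

**Lemma 1.** *Suppose that $\Omega\neq\emptyset$. Then each $K_i$ is closed and convex, and one evaluation provides a test of $K_i$.*

*Proof.* Expanding the square shows that demicontractivity is equivalent to

$$\langle x-Tx,x-z\rangle\ge\tfrac{1-\beta}2\|x-Tx\|^2.\tag{2.1}$$

A point $z$ satisfying (2.1) for all $x$ is fixed, as one sees by taking $x=z$. So $\operatorname{Fix}(T)$ is closed and convex. If $T_jAx\ne Ax$, the function $\ell(y)=\langle Ax-T_jAx,A(x-y)\rangle$ vanishes at $x$ and is positive on $A^{-1}(\operatorname{Fix}(T_j))$. Hence it is a cut. For $U_i$, use the same formula with $A=I$. ∎

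*Remark 2.* Theorem 1 follows from Grünbaum's inequality [13], by which a cut through the center of gravity retains at most the fraction $1-1/e$ of the volume. For (P2), start from $2B$ and accept residuals of norm at most $\varepsilon$. By (2.1), every cut retains the ball of radius $(1-\beta)\varepsilon/2$ about a solution in $B$. Thus $O\big(md\ln\frac{4}{(1-\beta)\varepsilon}\big)$ evaluations suffice.

**Lemma 2.** *For metric projections, (P2) with accuracy $\varepsilon$ reduces, evaluation for evaluation, to (P1) for metric projections with radius $\varepsilon/2$.*

*Proof.* Replace each given convex set $D$ by $\{y:\operatorname{dist}(2y,D)\le\varepsilon\}$. The projection of $y$ onto this set is computed from that of $2y$ onto $D$. If $z\in\Omega\cap B$, the ball of radius $\varepsilon/2$ about $z/2$ lies in $B$ and consists of solutions of the new problem. If $x$ solves the new problem, then $2x$ solves (P2). ∎

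**Definition 2.** Let $K\subset\mathbb R^d$ be nonempty, compact and convex, with support function $h_K(y)=\max_{x\in K}\langle x,y\rangle$. Let $g$ be a standard Gaussian vector. The *Gaussian width* and the *Steiner point* of $K$ are

$$w(K)=\mathbb E\,h_K(g),\qquad\operatorname{st}(K)=\mathbb E\,[g\,h_K(g)]=\mathbb E\,\nabla h_K(g)\in K.$$

The next lemma shows that a cut pays for a dilation and, in addition, yields a gain linear in its depth.

**Lemma 3.** *Let $L\ge2$, $\eta=1/(16L^2)$, $\|a\|=1$ and $\delta\in\mathbb R$. If $K'=\{x\in K:\langle a,x-\operatorname{st}(K)\rangle\ge\delta\}$ is nonempty, then*

$$w\big((I+\eta aa^{\mathsf T})K'\big)\le\big(1+6e^{-L^2/4}\big)w(K)-\frac\delta{4L}.$$

*Proof.* Translate so that $\operatorname{st}(K)=0$. Write $g=g'+ta$, where $g'\perp a$ and $t$ is standard normal, with density $\gamma$ and tail $Q(b)=\mathbb P(t>b)$. Put $F(u)=\mathbb E\,h_K(g'+ua)$. Then $F$ is convex, $\mathbb EF(t)=w(K)$, and $\mathbb EF'(t)=\mathbb E[tF(t)]=0$. Since $0\in K$, each $x\in K$ satisfies $\|x\|\le\sqrt{2\pi}\,w(K)$. Hence the measure $\nu=F''$ has mass at most $6w(K)$.

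Put $\kappa=1/(4L)$. Choose $b_0>0$ so that $\varphi(t)=\max\{(1+\eta)t,-b_0\}$ has mean $\kappa$. For $\lambda\ge0$ we have $h_{K'}(y)\le h_K(y+\lambda a)-\lambda\delta$. Taking $y=g'+(1+\eta)ta$ and $\lambda=\varphi(t)-(1+\eta)t$ gives

$$w\big((I+\eta aa^{\mathsf T})K'\big)\le\mathbb EF(\varphi(t))-\kappa\delta.$$

The equality $\mathbb EF'(t)=0$ means that $F'(-\infty)=-\int Q\,d\nu$. Therefore

$$\mathbb EF(\varphi(t))-w(K)=\int\Delta\,d\nu,\qquad\Delta(b)=\mathbb E(\varphi(t)-b)_+-\mathbb E(t-b)_+-\kappa Q(b).$$

It suffices to prove $\Delta\le e^{-L^2/4}$. We use the standard Mills ratio bound $\gamma(b)\le(1+b_+)Q(b)$.

If $b\le-b_0$, then $\Delta(b)=\kappa Q(|b|)-\mathbb E(t-|b|)_+$. For $|b|>L$ this is at most $e^{-L^2/2}$. For $|b|\le L$ it is nonpositive, because

$$\mathbb E(t-|b|)_+\ge\int_0^1Q(|b|+u)\,du\ge Q(|b|)\int_0^1e^{-(L+2)u}du\ge\kappa Q(|b|).$$

If $b>-b_0$, then $(\varphi(t)-b)_+=((1+\eta)t-b)_+$. Since $\frac d{du}\mathbb E(ut-b)_+=\gamma(b/u)$ for $u>0$, we get

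$$\Delta(b)\le\eta\,\gamma\big(b/(1+\eta)\big)-\kappa Q(b).$$

For $|b|>L$ this is at most $e^{-L^2/4}$. For $|b|\le L$ we have $\gamma(b/(1+\eta))\le e^{\eta L^2}\gamma(b)\le4LQ(b)$, so $\Delta(b)\le0$. ∎

The last lemma lets us use orthogonality arguments even when the queries together span the whole space.

**Lemma 4.** *Let $W_1,\dots,W_m$ be subspaces of $\mathbb R^n$, and let $k\ge1$ be an integer. There is a subspace $V$ with $\dim V\le\frac8m\sum_j\dim W_j$ and the following property. For every unit vector $u\perp V$ and every set $\mathcal S$ of at least $m/4$ indices, there are $j_1,\dots,j_k\in\mathcal S$, not necessarily distinct, and vectors $g_l\perp W_{j_l}$ such that*

$$\|g_l\|\le1,\qquad\Big\|u-\sum_{l=1}^kg_l\Big\|\le2\cdot2^{-k/2}.$$

*Proof.* Let the columns of $Q_j$ be an orthonormal basis of $W_j$, and put $\zeta=2^{-k/2}/k$. The function

$$\Phi(X)=\frac m8\ln\det X-\sum_j\ln\det(\zeta^2I+Q_j^{\mathsf T}XQ_j)$$

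attains its maximum over $0\prec X\preceq I$, since it tends to $-\infty$ as $\det X\to0$. At a maximizer $X$, put

$$Y_j=X^{1/2}Q_j,\qquad M_j=Y_j(\zeta^2I+Y_j^{\mathsf T}Y_j)^{-1}Y_j^{\mathsf T},\qquad V=\operatorname{range}(I-X).$$

Then $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j\le\dim W_j$.

The derivative of $\Phi$ in the direction $X^{1/2}yy^{\mathsf T}X^{1/2}$ is $\frac m8\|y\|^2-\sum_j\langle y,M_jy\rangle$. Small negative steps in this direction are always feasible, so $\sum_jM_j\preceq\frac m8I$. For $y\in V$ small positive steps are feasible too, so the derivative vanishes. Taking the trace on $V$ gives the dimension bound.

Put $y_0=u$. By averaging over $\mathcal S$, choose $j_l\in\mathcal S$ with $\langle y_{l-1},M_{j_l}y_{l-1}\rangle\le\frac12\|y_{l-1}\|^2$, and put $y_l=M_{j_l}y_{l-1}$. Then $\|y_l\|\le2^{-l/2}$. The vectors $\tilde g_l=X^{1/2}(y_{l-1}-y_l)$ have norm at most $1$. Since $X^{1/2}u=u$, we have $u-\sum_l\tilde g_l=X^{1/2}y_k$. Finally, for $j=j_l$,

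$$\|Q_j^{\mathsf T}\tilde g_l\|=\big\|\zeta^2(\zeta^2I+Y_j^{\mathsf T}Y_j)^{-1}Y_j^{\mathsf T}y_{l-1}\big\|\le\zeta/2.$$

So the projections $g_l$ of $\tilde g_l$ onto $W_{j_l}^\perp$ have the required properties. ∎

## 3 Main Results

We begin with the deterministic lower bound. Take $A=I$, and let the operators be the projections onto closed convex sets $C_1,\dots,C_m\subset\mathbb R^d$. Assume for now that $2\le m\le d/2$ and that $d$ is sufficiently large.

An adversary starts with $C_j=\mathbb R^d$ and answers each query by projecting onto the current set. It may shrink $C_j$, provided that all earlier answers for $C_j$ remain in it. These answers are then also the projections onto the smaller set.

Put $n=d-m$ and $Y=\{y\in\mathbb R^m:\sum_jy_j=0\}$. A *chart* is an affine bijection $\mathbb R^d\to\mathbb R^{n+1}\times Y$, whose coordinates we denote by $(x,y)$. It is *admissible* if:

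(a) the box $\{\|x\|\le d,\ \|y\|_\infty\le1\}$ lies in $B$ and in every $C_j$;

(b) every earlier answer for $C_j$ satisfies $y_j\ge d^3(1+\|x\|)$.

**Lemma 5.** *Given an admissible chart, the adversary can answer at least $c\,md/\ln d$ further queries and then produce a new admissible chart. The map from the old coordinates to the new ones is $d^{30}$-Lipschitz.*

*Proof.* Write $x=(\xi,s)\in\mathbb R^n\times\mathbb R$, and put

$$k=\lceil10\log_2d\rceil,\qquad R=\Big\lfloor\frac{n-1}{3k+5}\Big\rfloor,\qquad\mu=\frac1{8d^2}.$$

The adversary intersects $C_j$ with $\{y_j\ge G_j(x)\}$, where

$$G_j(x)=\sum_{f\in\mathcal F_j}|f(\xi)|+(\|x\|-d)_++\mu\big(\sqrt{1+s^2}-2\big).\tag{3.1}$$

Here $\mathcal F_j$ is a growing list of affine functions. Initially $\mathcal F_1$ contains $1-\langle u_1,\xi\rangle$ for some unit vector $u_1$, and the other lists are empty. At most $kR$ linear functions, each of norm at most $d$, will be added in total. Hence $G_j$ is always $2d^2$-Lipschitz and $G_j(x)\le2d^2(1+\|x\|)$. By (b), the old answers are preserved.

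*Step 1: answering the queries.* Let $W_j$ be the span of the $\xi$-components of the new answers for $C_j$. There are $R$ rounds of $\lfloor m/2\rfloor$ queries each, so $\sum_j\dim W_j\le Rm/2$ throughout.

At the start of round $t$, let $V_t$ be given by Lemma 4 for the current $W_j$. Thus $V_1=\{0\}$ and $\dim V_t\le4R$. Inductively, we have orthonormal vectors $u_1,\dots,u_t$ with $u_t\perp V_t$, and all listed functions vanish at $z_t=u_1+\dots+u_t$. In particular, the point $x=(z_t,0)$, $y=0$ lies in every $C_j$.

Answer the queries of round $t$. At least $m/2$ indices were not queried in this round, and fewer than $m/4$ have $\dim W_j>2R$. So the set $\mathcal S$ of unqueried indices with $\dim W_j\le2R$ has at least $m/4$ elements. Their subspaces have not changed during the round. Lemma 4 gives $j_l\in\mathcal S$ and $g_l\perp W_{j_l}$ with

$$\|g_l\|\le1,\qquad u_t=\sum_{l=1}^kg_l+e_t,\qquad\|e_t\|\le2d^{-5}.$$

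Choose a unit vector $u_{t+1}$ orthogonal to $V_{t+1}$, to $u_1,\dots,u_t$, to $W_{j_1},\dots,W_{j_k}$, and to the vectors $g_l$ of this and all earlier rounds. These are at most $(3k+5)R<n$ linear conditions. For each $l$, add to $\mathcal F_{j_l}$ the function

$$\xi\mapsto\big\langle g_l-\langle g_l,z_t\rangle u_{t+1},\ \xi\big\rangle.\tag{3.2}$$

Its norm is at most $1+\sqrt R\le d$. It vanishes on $W_{j_l}$, so the new answers are preserved as well. It also vanishes at $z_{t'}$ for every $t'>t$, which maintains the induction.

The $k$ vectors in (3.2) add up to $u_t-u_{t+1}-e_t+\langle e_t,z_t\rangle u_{t+1}$. Hence, after the last round,

$$\sum_j\sum_{f\in\mathcal F_j}f(\xi)=1-\langle u_{R+1},\xi\rangle+\langle e,\xi\rangle,\qquad\|e\|\le\frac1{8d}.\tag{3.3}$$

Let $j_0$ be an index chosen in the last round. Then $u_{R+1}\perp W_{j_0}$.

*Step 2: separating the answers.* There are at most $d^2/4$ new answers. Choose $s_0\in[0,1]$ at distance at least $d^{-2}$ from all their $s$-components. Let $\psi$ be the tangent line of $\sqrt{1+s^2}$ at $s_0$, and put $\theta=\mu d^{-4}/48$. The second derivative of $\sqrt{1+s^2}$ exceeds $1/12$ on $[-2,2]$. By convexity, $\mu(\sqrt{1+s^2}-\psi(s))\ge2\theta$ at every new answer. Define

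$$\ell_j(x)=\sum_{f\in\mathcal F_j}f(\xi)+\mu(\psi(s)-2)+\theta\quad(j\ne j_0),\qquad\ell_{j_0}=-\sum_{j\ne j_0}\ell_j.$$

These affine functions are $2d^2$-Lipschitz, and $|\ell_j(x)|\le2d^2(1+\|x\|)$.

A new answer for $j\ne j_0$ satisfies $y_j-\ell_j(x)\ge\theta+(\|x\|-d)_+$ by (3.1). For a new answer for $j_0$, use (3.3), $u_{R+1}\perp W_{j_0}$ and $\psi(s)\ge-|s|$ to obtain

$$y_{j_0}-\ell_{j_0}(x)\ge1-\frac{\|x\|}{8d}-m\mu(2+\|x\|)+(\|x\|-d)_+\ge\frac{1+(\|x\|-d)_+}2.$$

Together with (b), this shows that every answer for $C_j$, old or new, satisfies

$$y_j-\ell_j(x)\ge\frac\theta{2d}(1+\|x\|).\tag{3.4}$$

Put $\bar x=(z_{R+1},s_0)$. Then $\|\bar x\|\le d-1$, and all $G_j(\bar x)$ equal the same number in $[-\mu,-\mu/2]$. For $j\ne j_0$ we have $\ell_j(\bar x)=G_j(\bar x)+\theta\le0$, so $\ell_{j_0}(\bar x)\ge0$. Thus, for every $j$,

$$\ell_j(\bar x)\ge G_j(\bar x)+\theta,\qquad|\ell_j(\bar x)|\le m\mu.\tag{3.5}$$

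*Step 3: the new chart.* Put $\rho=\theta/(8d^2)$ and $\kappa=4d^6/(\theta\rho)$, and define

$$x'=\frac d\rho(x-\bar x),\qquad y_j'=\kappa\,(y_j-\ell_j(x)).$$

Since $\sum_j\ell_j=0$, this is a chart. In the new box, $\|x-\bar x\|\le\rho$ and $|y_j-\ell_j(x)|\le\theta/2$. By (3.5), such a point lies in the old box and satisfies

$$y_j-G_j(x)\ge\theta-4d^2\rho-\theta/2=0.$$

This proves (a). Property (b) follows from (3.4) and $1+\|x'\|\le(2d^2/\rho)(1+\|x\|)$. Finally, $1/\rho=O(d^8)$ and $\kappa=O(d^{20})$, which gives the Lipschitz bound for large $d$. ∎

Repeating this lemma gives the lower bound.

**Theorem 2.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $m\ge2$ and $\varepsilon\le d^{-33}$. Every deterministic algorithm for (P1), or for (P2), needs at least*

$$c\,\frac{\min\{m,d\}\;d\,\ln(1/\varepsilon)}{\ln^2d}$$

*evaluations in the worst case, even if $A=I$ and all the operators are metric projections.*

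*Proof.* We treat (P2) under the weaker assumption $\varepsilon\le d^{-32}$. The assertion for (P1) then follows from Lemma 2. By taking surplus sets equal to $\mathbb R^d$, we may assume $m\le d/2$.

At the start, an isometry fixing the origin, multiplied by $2d$, is an admissible chart. Apply Lemma 5 a total of $\Pi=\lfloor\ln(1/\varepsilon)/(32\ln d)\rfloor\ge1$ times. If the algorithm stops before these queries are exhausted, append arbitrary queries. The last chart is $2d^{30\Pi+1}$-Lipschitz.

Let $(\hat x,\hat y)$ be the output in this chart. Choose a unit vector $u$ with $\|\hat x-u\|\ge1$, and intersect each $C_j$ with $\{y_j\ge\|x-u\|\}$. By (b), all answers are preserved. By (a), the point $(u,0)$ is a solution in $B$.

Since $\hat y\in Y$, some $\hat y_j$ is nonpositive. For this $j$, the distance of the output from $C_j$ is at least $1/\sqrt2$ in the chart. In the original coordinates it is at least $(2\sqrt2\,d^{30\Pi+1})^{-1}>d^{-32\Pi}\ge\varepsilon$. So a correct algorithm needs at least $\Pi\,c\,md/\ln d$ evaluations. ∎

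We turn to Algorithm 2. Let $N\ge3$ be the least integer with $N>128\,d\ln(12N)\ln(2N/\varepsilon)$, and put

$$L=2\sqrt{\ln(12N)},\qquad\eta=\frac1{16L^2}.\tag{3.6}$$

For a prescribed failure probability $\alpha\in(0,1/2]$, the other parameters are

$$\begin{gathered}\sigma=\frac1{2\sqrt d},\quad J=\Big\lceil\tfrac34\log_2d\Big\rceil,\quad\Lambda=2^J,\quad q=\lceil\log_2(2m)\rceil,\quad\tau=\frac1{2q\Lambda},\\ S=\Big\lceil\frac1\tau\ln\frac{16N}{\sigma\varepsilon}\Big\rceil,\quad b=\Big\lceil\log_{32/29}\frac{(m+1)(N+S+m)}\alpha\Big\rceil,\quad\Gamma=16(J+1)b.\end{gathered}\tag{3.7}$$

**Lemma 6.** *Under the assumption of (P1), start from $P=B$, $M=I$ and apply any sequence of cuts with depths $\delta_0,\delta_1,\ldots\ge-1$. Then there are fewer than $N$ cuts, $\|M\|\le2N/\varepsilon$ throughout, and*

$$\sum_n(2+\delta_n)\le5LN.$$

*Proof.* Let $w_n=w(MP)$ after $n$ cuts. Then $w_0\le\sqrt d$, and Lemma 3 gives

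$$w_{n+1}\le\Big(1+\frac1{2N}\Big)w_n-\frac{\delta_n}{4L}.\tag{3.8}$$

Hence $w_n\le e^{1/2}(\sqrt d+N/8)\le N$ for $n\le N$.

The set $P$ always contains a ball of radius $\varepsilon$, so $MP$ contains a segment of length $2\varepsilon\|M\|$. Thus $w_n\ge\varepsilon\|M\|/2$, and

$$e^{n/(32L^2d)}\le(1+\eta)^{n/d}=(\det M)^{1/d}\le\|M\|\le2N/\varepsilon.$$

By the choice of $N$, this is impossible for $n=N$. Summing (3.8) now gives $\sum_n\delta_n\le4L(\sqrt d+N/2)\le4LN$, and the last assertion follows. ∎

**Theorem 3.** *Let the operators be demicontractive, and put $\vartheta=\ln\big(md\ln(1/\varepsilon)/\alpha\big)$. With probability at least $1-\alpha$, Algorithm 2 solves (P1) within*

$$C\,\big(d^{3/2}+m\,d^{3/4}\big)\,\vartheta^6\,\ln(1/\varepsilon)\tag{3.9}$$

*evaluations. For metric projections, the same bound holds for (P2).*

*Proof.* The second assertion follows from the first and Lemma 2. Put $W=\sum_i\omega_i$. We distinguish two kinds of *error*.

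(E1) A set $K_i$ passes a screening of Step 0, or would pass with the vectors of the current round, although $v+\sigma E\not\subset K_i$.

(E2) Step 3 is reached although $\sum_{\lambda_i\le\Lambda}\omega_i\lambda_i>W/16$.

*Errors are unlikely.* Suppose that $v+\sigma E\not\subset K_i$. By separation, there is $\ell$ of the form (1.2) with $\ell\ge0$ on $K_i$ and $\ell(v)<\sigma$. The test at $v+M^{-1}\xi$ rejects whenever $\langle a,\xi\rangle\le-\sigma$. The variable $\langle a,\xi\rangle$ is symmetric, with second moment $1/d$ and fourth moment at most $3/d^2$. By the Paley–Zygmund inequality, rejection has probability at least $3/32$. So the screening passes with probability at most $(29/32)^b$.

Once the vectors of a round are drawn, all losses are determined. If the inequality in (E2) holds, there is $l\le J$ such that a sampled loss equals $2^l$ with probability at least $1/(16(J+1)2^l)$. Step 2 ends the round if this happens in the first $\Gamma2^l$ draws. It fails to do so with probability at most $e^{-b}$.

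Thus, given the past, each round or initial screening has an error with probability at most $(m+1)(29/32)^b$.

*An invariant.* We claim that, until the first error, every initialized index satisfies

$$x_i+\rho_iE\subset K_i,\qquad\sigma/4\le\rho_i\le\sigma.\tag{3.10}$$

This holds at initialization. Applying a cut only shrinks $E$, so it suffices to consider a move.

If $\lambda_i=0$, the inclusion is preserved by convexity, since $v+\sigma E\subset K_i$. If $1\le\lambda_i\le\Lambda$, the new point is

$$(1-\tau\lambda_i)x_i+\tau\lambda_i\big(x_i+(v-x_i)/\lambda_i\big),$$

and convexity applies again. Clearly $\rho_i\le\sigma$ persists.

For the lower bound on $\rho_i$, we show that $W\le2m2^q$. Initially $W=m$. If $\lambda_i>0$, then $q\tau\lambda_i\le1/2$, so a move multiplies $\omega_i$ by at most $1+2q\tau\lambda_i$. If $\lambda_i=0$, then $\omega_i$ does not increase. If moreover $\rho_i\le\sigma/2$, it is multiplied by at most $(1+\tau)^{-q}\le1-q\tau/2$.

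The indices with $\rho_i>\sigma/2$ have total weight at most $m2^q$. Since (E2) has not occurred, $\sum_i\omega_i\lambda_i\le W/16$, and in particular the indices with $\lambda_i>0$ have weight at most $W/16$. The new total weight $W'$ therefore satisfies

$$W'-W\le\frac{q\tau W}8-\frac{q\tau}2\Big(\frac{15}{16}W-m2^q\Big)\le\frac{q\tau}4\,(2m2^q-W).$$

So $W\le2m2^q\le4^q$ is preserved. This gives $\rho_i\ge\sigma/4$ and proves (3.10).

*Losses are paid for by depth.* A cut from a screening has depth at least $-1$, since $\|\xi_l\|=1$. For the cut of a probe with $\lambda_i\ge2$, normalized as in (1.2), we have

$$\ell(x_i)\ge\rho_i,\qquad(1-2/\lambda_i)\,\ell(x_i)+(2/\lambda_i)\,\ell(v)\le0.$$

Hence its depth is $\delta\ge(\lambda_i/2-1)\rho_i\ge0$. So Lemma 6 applies, and every positive loss satisfies $\lambda_i\le8(2+\delta)/\sigma$. The sum $\Sigma$ of the losses of all probes whose cuts are applied is thus bounded by

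$$\Sigma\le80LN\sqrt d.\tag{3.11}$$

Each round applies a cut or makes a move. So there are at most $N+S+m$ rounds and initial screenings up to and including the first error. By the choice of $b$, with probability at least $1-\alpha$ no error occurs. Assume this from now on.

*The output is a solution.* Initially all $x_i$ lie in $B$, and each move multiplies $x_1-x_i$ by $1-\tau$. At the end,

$$\|M(x_1-x_i)\|\le\frac{2N}\varepsilon\cdot2e^{-\tau S}\le\frac\sigma4.$$

By (3.10), $x_1\in K_i$ for every $i$.

*The number of evaluations.* Step 0 uses at most $(N+m)b$ tests. A round that ends in Step 2 with loss $\lambda$ uses at most $\Gamma\lambda$ probes. A round that reaches Step 3 either moves or contributes $2\Lambda$ to $\Sigma$. So the total number of probes is at most

$$\Gamma\Sigma+\Big(S+\frac\Sigma{2\Lambda}\Big)(\Gamma\Lambda+m).$$

Each probe uses at most $b+J+1=O(\vartheta)$ tests. Moreover,

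$$N=O(d\vartheta^2\ln\tfrac1\varepsilon),\quad S=O(d^{3/4}\vartheta^2\ln\tfrac1\varepsilon),\quad L=O(\vartheta),\quad\Gamma=O(\vartheta^2),$$

and $d^{3/4}\le\Lambda\le2d^{3/4}$. Together with (3.11), these estimates give (3.9). ∎

We stop the algorithm if it exceeds the budget (3.9), so that the bound on its cost holds on every run.

**Corollary 1.** *Let $d$ be large, $m=d$ and $\varepsilon=d^{-33}$. For (P1) or (P2) with metric projections, deterministic algorithms need at least $c\,d^2/\ln d$ evaluations. A randomized algorithm succeeds with probability at least $1-1/d$ using $O(d^{7/4}\ln^7d)$ evaluations.*

The saving in Theorem 3 comes from convex combinations of accepted points. A small residual of a general demicontractive operator carries no such information, and the saving disappears.

**Theorem 4.** *Let $d,m\ge2$ and $\varepsilon\le d^{-33}$. Suppose that a randomized algorithm makes at most $N$ evaluations, and solves (P2) with probability at least $1/2$ whenever $A=I$ and all the operators are directed and $2$-Lipschitz. Then $N\ge c\,md\ln(1/\varepsilon)$.*

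*Proof.* Put $n=d-1$, $h=\lfloor\frac12\log_4(1/\varepsilon)\rfloor\ge8$ and $R=nh$. Suppose that $N\le mR/200$. Write $x=(\xi,s)\in\mathbb R^n\times\mathbb R$.

*A random instance.* Choose independently and uniformly signs $b_1,\dots,b_R$, indices $j_1,\dots,j_R\in\{1,\dots,m\}$, and $a\in[0,1/2]$. For $t=(l-1)n+i$ with $1\le i\le n$, put $i(t)=i$ and $\rho_t=4^{-l}/\sqrt d$. With $e_i$ the coordinate vectors of $\mathbb R^n$, define

$$z=\sum_{t=1}^Rb_t\rho_te_{i(t)},\qquad\mu_t(\xi)=b_t\Big\langle e_{i(t)},\ \xi-\sum_{t'<t}b_{t'}\rho_{t'}e_{i(t')}\Big\rangle.$$

Then $x^*=(z,a)\in B$ and $\mu_t(z)\ge2\rho_t/3$. Put $\zeta=2^{-N-5}$ and

$$\varphi_t=\big(\min\{\rho_t/2-\mu_t,\ \mu_1,\dots,\mu_{t-1}\}\big)_+,\qquad D_t(x)=\big(-b_t\varphi_t(\xi)e_{i(t)},\,0\big),$$

$$D_0(x)=\Big(\frac{(\zeta-|s-a|)_+\,(\xi-z)}{\max\{1,\|\xi-z\|\}},\ \max\{-\zeta,\min\{\zeta,s-a\}\}\Big).$$

The map $D_0$ is $3$-Lipschitz and vanishes only at $x^*$. The other $D_t$ are $1$-Lipschitz. For every $t\ge0$, each coordinate of $D_t(x)$ lies between $0$ and the corresponding coordinate of $x-x^*$. The same then holds for the $1$-Lipschitz maps

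$$F_j=\frac1{R+3}\Big(D_0+\sum_{t:\,j_t=j}D_t\Big).$$

Hence the $m$ operators $I-F_j$ are directed and $2$-Lipschitz, with unique fixed point $x^*$.

If some $\mu_t(\xi)\le0$, take the first $t$ with $\mu_t(\xi)\le\rho_t/4$. Then $\varphi_t(\xi)\ge\rho_t/4$, and

$$\|F_{j_t}(x)\|\ge\frac{\rho_R}{4(R+3)}\ge\frac{\sqrt\varepsilon}{4(R+3)\sqrt d}>\varepsilon.$$

So a correct output satisfies $\mu_t>0$ for all $t$.

*Counting.* Fix the random seed of the algorithm. Consider the *ideal* run, in which $D_0$ is replaced by $(0,\zeta)$ for $s\ge a$ and by $(0,-\zeta)$ for $s<a$. For fixed signs and indices, it has fewer than $2^N$ possible query points as $a$ varies. It can differ from the true run only if $a$ is within $\zeta$ of one of their $s$-components. This has probability at most $2^{N+2}\zeta=1/8$.

Now fix $a$. Call a query of the ideal run a *record* if it increases the largest $t\ge1$ for which $D_t$ has contributed a nonzero term to an answer. If the output satisfies $\mu_t>0$ for all $t$, the whole sequence $(b_t,j_t)$ is determined by:

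- the positions of the $k$ records among the queries;
- their new largest values $t_1<\dots<t_k$ and the signs $b_{t_1},\dots,b_{t_k}$;
- the indices $j_t$ for the other $R-k$ values of $t$.

To see this, replay the run. An answer that is not a record uses only data already recovered. At a record with value $t$, the queried operator has index $j_t$. The inequalities $\mu_1,\dots,\mu_{t-1}>0$ at the query point determine $b_1,\dots,b_{t-1}$ in turn, so this answer can be computed too. The output determines the remaining signs in the same way.

There are $(2m)^R$ equally likely sequences. So the probability of such an output is at most

$$2^{-R}\sum_k\binom Nk\binom Rk\Big(\frac2m\Big)^k\le2^{-R}e^{2\sqrt{2NR/m}}\le\Big(\frac{e^{1/5}}2\Big)^R<\frac18.$$

The average success probability is therefore less than $1/4$, a contradiction. Thus $N>mR/200$. ∎

*Remark 3.* Theorem 3 needs neither continuity nor demiclosedness, and Algorithm 2 does not use $\beta$ or $\|A\|$. It does use exact Steiner points, and no bound on its arithmetic cost is claimed. We do not know whether the factor $\ln^2d$ in Theorem 2 can be removed, or whether the exponents in (3.9) are optimal.
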